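\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{The step-size restriction $2/L$ is sharp for gradient descent\\ to stay away from strict saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly initialized gradient descent is known not to converge to a strict saddle for almost every step-size, however large. We ask for which step-sizes it also stays away from strict saddles, and show that the threshold is exactly $2/L$, where $L$ is the Lipschitz constant of the gradient. Up to and including $2/L$, an orbit cannot accumulate at a non-degenerate strict saddle without converging to it. In the other direction, we construct one smooth objective on $\R^4$ with the following behavior. For every step-size slightly below $2/L$, almost every orbit converges to a global minimizer. For every step-size slightly above $2/L$, almost every orbit spends all but $O(\log N)$ of its first $N$ iterations in any given neighborhood of the strict saddles, and the usual gradient-norm stopping rule returns saddles as its tolerance goes to zero. If the step-size is drawn at random from this range, the iterates converge in probability to the set of strict saddles. The logarithm is optimal, and the same trapping occurs with positive probability for polynomial objectives.
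\end{abstract}

\section{Introduction}

A standard justification for using gradient descent on a non-convex objective $f$ is that it almost never converges to a \textit{strict saddle}, a critical point at which the Hessian has a negative eigenvalue. This was proved in \cite{lee,panageas} for step-sizes $\alpha<1/L$, where $L$ is the Lipschitz constant of $\nabla f$. Schaeffer and McCalla \cite{sm} reached $\alpha<2/L$, provided that the points where $\alpha^{-1}$ is an eigenvalue of the Hessian form a null set containing no saddle. They stopped at $2/L$ because larger steps fail for convex quadratics.

Later work suggests that this bound has nothing to do with saddles. Under non-degeneracy assumptions the argument applies to larger steps \cite{ahn}. For any $C^2$ objective, convergence to a strict saddle has probability zero for almost every $\alpha>0$ \cite{mb}, and for definable objectives there are only finitely many exceptional step-sizes \cite{blp}. Step-size schedules are treated in \cite{mb2}, again with no Lipschitz condition.

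All of these results concern the limit of the iterates. An implementation instead returns the last iterate, or the first one with a small gradient, or one chosen at random \cite{gl}. An orbit could escape from every saddle, come back to it, and stay longer each time. It is pointed out in \cite[Remark 4]{mb} that avoidance theorems do not exclude such accumulation. This differs from the slow escape in \cite{du}, where the objective decreases and each saddle is eventually left for good.

For general dynamical systems, such behavior is classical. It occurs near attracting heteroclinic cycles \cite{ml,takens}, which can persist under perturbations that preserve invariant subspaces \cite{gh}. It also occurs for certain interval maps \cite{hk} and surface diffeomorphisms \cite{ggs}. A cycle, however, has to go uphill somewhere, and gradient descent with $\alpha L$ close to $2$ is very nearly a descent method.

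\textbf{Contributions of this work.}
We ask whether the bound $2/L$ of \cite{sm} is, after all, the true threshold for keeping the iterates away from strict saddles, and we show that it is. The positive half (Theorem~\ref{thm:below}) is short, and is standard except at the endpoint $\alpha L=2$. The main result is Theorem~\ref{thm:main}. It gives a single smooth objective for which almost every orbit converges to a global minimizer when $\alpha L$ is slightly less than $2$, and almost every orbit spends nearly all of its time at strict saddles when $\alpha L$ is slightly greater than $2$. The iterative map is a local diffeomorphism, so the non-degeneracy hypotheses of \cite{sm,ahn,mb} hold. The failure covers a whole interval of step-sizes, so the remedy of choosing $\alpha$ at random does not help (Corollary~\ref{cor:random}). We also give polynomial examples (Corollary~\ref{cor:poly}) and a matching lower bound on the time spent away from the saddles (Proposition~\ref{prop:log}).

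The construction borrows two ideas. The attracting boundary cycle, with its product Lyapunov function and geometrically growing visits, comes from population dynamics \cite{ml,hs}. The fact that oscillations push the iterates toward lower curvature is the self-stabilization effect of \cite{dnl}, introduced to explain the edge of stability \cite{cohen}. Our task is to make this effect lift the entire unstable curve of a saddle back to the level of that saddle, however small the excess $\alpha L-2$ is.

\section{Overview and Examples}

Let $f\in C^2(\R^d)$. Gradient descent with step-size $\alpha>0$ generates the \textit{orbit}
$$x_{n+1}=g(x_n),\qquad g(x):=x-\alpha\nabla f(x).$$
As in \cite{sm}, we use the two constants and the \textit{degenerate set}
$$L:=\sup_x\|\nabla^2f(x)\|_2,\qquad L_+:=\sup_x\max\{\lambda_{\max}(\nabla^2f(x)),0\},\qquad A_\alpha:=\{x\mid \alpha^{-1}\in\sigma(\nabla^2f(x))\}.$$
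A strict saddle is \textit{non-degenerate} if the Hessian there is invertible.

\begin{definition}\label{def:dwell}
An orbit \textit{dwells} at a finite set $S$ of critical points if, for every $\varepsilon>0$:
\begin{itemize}
\item[(i)] $\#\{n\le N\mid \dist(x_n,S)>\varepsilon\}=O(\log N)$ as $N\to\infty$;
\item[(ii)] $\inf\{|\nabla f(x_n)| : \dist(x_n,S)>\varepsilon\}>0$.
\end{itemize}
The constant in (i) may depend on the orbit and on $\varepsilon$.
\end{definition}

\noindent By (i), an iterate chosen uniformly from the first $N$ is within $\varepsilon$ of $S$ with probability $1-O(N^{-1}\log N)$. Also by (i), the rule ``stop when $|\nabla f(x_n)|\le\tau$'' terminates for each $\tau>0$. By (ii), the distance from its output to $S$ tends to zero with $\tau$. None of this requires the orbit to converge.

Every $C^1$ map of the line is a gradient descent map, so one might hope to use known interval maps. The first example shows that these cannot approach the threshold.

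\begin{example}\label{ex:one}
Let $d=1$ and $\alpha L<1+\sqrt2$. Then an orbit that accumulates at a strict saddle lands on it after finitely many steps.

To see this, fix $c\in(1,1+\sqrt2)$ with $\alpha L\le c$, so that $1-c\le g'\le 1+c$ and $\lambda:=(c^2-1)/(2c)\in(0,1)$. Place the saddle at $0$ and choose $\varepsilon$ with $g(x)/x>1$ for $0<|x|\le\varepsilon$. Let $\xi>\varepsilon$ be the least positive solution of $g(\xi)=(1-\lambda)\xi$, with $\xi=\infty$ if there is none. If $\xi$ is finite, then for $0<x<\xi$,
$$g(x)\le\min\{(c+1)x,\ g(\xi)+(c-1)(\xi-x)\}\le\lambda\xi+\tfrac{c+1}{2c}\,g(\xi)<\xi .$$
In either case $(0,\xi)$ is forward invariant and $g(x)>(1-\lambda)x$ on it. An orbit through $x\in(0,\varepsilon]$ therefore stays at or above $\min\{x,(1-\lambda)\varepsilon\}$ from then on. The same argument applies on the left of $0$.
\end{example}

The second example shows what additional variables make possible.

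\begin{example}\label{ex:gda}
Let $f(u,y)=|y|^2+\delta G(u,y)$, where $G$ is even in $y$ and has a bounded Hessian, and take $\alpha=1$. Then $\alpha L=2+O(\delta)$. With $\hat y_n=(-1)^ny_n$, the iteration becomes
$$u_{n+1}=u_n-\delta\nabla_uG(u_n,\hat y_n),\qquad \hat y_{n+1}=\hat y_n+\delta\nabla_yG(u_n,\hat y_n).$$
This is gradient descent--\textit{ascent} on $G$ with a small step, and such dynamics can cycle.
\end{example}

In our construction $u$ circulates around a square whose corners are the saddles. Along each side it descends to a minimizer and waits while $y$ oscillates with growing amplitude. The oscillation then pushes $u$ over a hill, from which it descends to the next corner. If $G$ were exactly even in $y$, the plane $y=0$ would be invariant, and the waits at the minimizers would also become longer and longer. We prevent this with a small term that starts the oscillation. It has to work wherever the discrete steps happen to fall, which is why we take $y$ to be two-dimensional.

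\section{Conditions for Staying Away from Strict Saddles}

We use the following form of the avoidance theorem, which rests on the center-stable manifold theorem.

\begin{theorem}[{\cite[Theorem 2]{mb}, applied to $g$}]\label{thm:avoid}
Let $f\in C^2(\R^d)$ and $\alpha>0$. If $A_\alpha$ has measure zero, then so does the set of initial points whose orbits converge to a strict saddle.
\end{theorem}

Up to the threshold, this also controls accumulation points.

\begin{theorem}\label{thm:below}
Let $f\in C^2(\R^d)$ and $\alpha L_+\le2$. An orbit that accumulates at a non-degenerate strict saddle converges to it. Consequently, if $A_\alpha$ has measure zero, then almost every orbit stays a positive distance from each non-degenerate strict saddle.
\end{theorem}

\begin{proof}
Let the saddle be $0$, with $f(0)=0$. By Taylor's theorem, $f(g(x))\le f(x)-\alpha(1-\alpha L_+/2)|\nabla f(x)|^2$. Hence $f(x_n)$ is non-increasing with limit $0$.

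Write $x=a+b$ with $a$ and $b$ in the negative and positive eigenspaces of $\nabla^2f(0)$. For small $\kappa,c>0$ we have $f(x)\ge c|x|^2$ near $0$ on the cone $|a|\le\kappa|b|$. The matrix $J=Dg(0)$ strictly expands $a$ and does not expand $b$. Thus there is a $j$ such that $\langle\nabla^2f(0)J^jx,J^jx\rangle\le-|x|^2$ outside the cone. For small $x$ outside the cone, $f(g^j(x))\le-\frac12|x|^2+o(|x|^2)<0$, so $x$ is not on the orbit.

It follows that there is a ball around $0$ in which every iterate satisfies $c|x_n|^2\le f(x_n)$. A late iterate in this ball is so close to $0$ that the next iterate is also in the ball. Therefore the orbit eventually remains in the ball, and $x_n\to0$. The last statement follows from Theorem~\ref{thm:avoid}.
\end{proof}

The constant $2$ cannot be increased, even with $L$ in place of $L_+$ and with $A_\alpha$ empty.

\begin{theorem}\label{thm:main}
There exist $f\in C^\infty(\R^4)$ with $L=L_+=2$ and $\epsilon_0\in(0,\frac12)$ with the following properties. The critical points of $f$ are isolated, each is a global minimizer or a strict saddle, and $A_\alpha=\emptyset$ for $\frac32\le\alpha L\le\frac52$. Moreover:
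\begin{itemize}
\item[(a)] If $\frac32\le\alpha L<2$, then for almost every $x_0\in\R^4$ the orbit converges to a global minimizer.
\item[(b)] If $2<\alpha L\le2+\epsilon_0$, then for almost every $x_0\in\R^4$ the orbit is bounded and dwells at a set of four non-degenerate strict saddles. At each of them the Hessian has one negative eigenvalue and three eigenvalues in $(0,2/\alpha)$.
\end{itemize}
\end{theorem}

\noindent Thus the saddles in (b) are unstable only because of their negative curvature. The proof occupies the next three subsections.

\subsection{The Objective Function}

Write $x=(u,y)$ with $u=(z,w)\in\R^2$ and $y\in\R^2\cong\mathbb C$, and put $r=|y|$. We define $f$ for $u$ in the square $Q=[0,10]^2$ and extend it by reflection.

Let $\bar z=21/4$ and $h(z)=21-4z$, so that $h(5)=1$ and $h(\bar z)=0$. Fix $p,m,k\in C^\infty([0,10])$ as follows.
\begin{itemize}
\item The function $m$ equals a constant $m_*$ on $[0,\frac72]\cup[8,10]$. It is non-increasing on $[0,5]$, with $m(4)>0$ and $m=0$ on $[\frac92,5]$. It is non-decreasing on $[5,10]$, with $m(z)=c_0e^{-1/(z-5)}$ on $(5,\bar z]$ for some $c_0>0$.
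\item We have $p(z)=-z^2/2$ on $[0,1]$, $p(z)=(10-z)^2$ on $[9,10]$, and $p'<0$ on $(0,5)\cup(\bar z,10)$. In addition,
$$p'=-1\ \text{ on }[\tfrac52,\tfrac72],\qquad p'<9m'\ \text{ on }[4,5),\qquad p'=hm'\ \text{ on }[5,\bar z].$$
\item We have $0\le k\le1$, $k=1$ on $[0,\frac72]\cup[8,10]$, $k'\ge0$ on $[4,10]$, and $k'(5)>0$.
\end{itemize}
These requirements are compatible. First choose $p$ on $[0,5]$ with $p'$ vanishing to infinite order at $5$. Next take $c_0$ so large that $p(\bar z)>1=p(9)$. Since $p''(\bar z)=-4m'(\bar z)<0$, we can then continue $p$ with negative slope. Finally take $m$ small in $C^1$ on $[4,\frac92]$, and take $m_*$ large. Put $m_0=\min\{m(4),m(\bar z)\}>0$. Then $m\ge m_0$ outside $(4,\bar z)$, and
\begin{equation}\label{eq:ramp}
m' \text{ is increasing and } m=(z-5)^2m'\le m'/16\quad\text{on }(5,\bar z].
\end{equation}

We also fix some smooth auxiliary functions.
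\begin{itemize}
\item $P:[0,\infty)\to\R$ vanishes on $[0,2]$, and $P''$ is non-decreasing with $0<P''\le\frac14$ on $(2,\infty)$. Thus $P'(r)/r$ is non-decreasing and $0\le P'(r)/r\le P''(r)$.
\item $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,1]$ and $0$ on $[\frac32,\infty)$.
\item $\phi:[0,10]\to[0,1]$ is symmetric about $5$ and non-decreasing on $[0,5]$. It is zero on $[0,\frac12]$, positive on $(\frac12,1)$ and equal to $1$ on $[1,9]$. Also, $\psi(t)=\sin^2(\pi t/10)$.
\item $\beta(t)=\beta_0(t)e^{i\pi t}$, where $\beta_0$ is positive on $(-1,1)$ and zero elsewhere. For $0<\delta\le\frac14$ we set $b(z)=\beta((z-3)/\delta)$.
\end{itemize}
Let $\rho(z,w)=(10-w,z)$ be the quarter turn of $Q$, acting trivially on $y$. A function $\varphi$ on $[0,10]$ is copied onto the four sides of $Q$ by
$$\varphi^\sharp(z,w)=\varphi(z)\chi(w)+\varphi(10-w)\chi(z)+\varphi(10-z)\chi(10-w)+\varphi(w)\chi(10-z).$$
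Set $M=m_*+(m-m_*)^\sharp$ and $K=1+(k-1)^\sharp$. In each case the four terms have disjoint supports, so $M\ge0$ and $0\le K\le1$. With $H(z,w)=\phi(z)\psi(w)+\psi(z)\phi(w)$, define
\begin{equation}\label{eq:f}
f=r^2-P(r)+\delta G,\qquad G=p^\sharp+\Lambda H-\chi(r/4)\big[Mr^2+KP(r)+\delta^2\langle b^\sharp,y\rangle\big].
\end{equation}
We will choose $\Lambda$ large and then $\delta$ small. Except in Lemma~\ref{lem:trap} and Section~\ref{sec:further}, constants $C$ and $O(\cdot)$ do not depend on $\delta$. Note that $G$ is bounded in $C^2$ uniformly in $\delta$.

The function $f$ is invariant under $\rho$. For $w\le\frac12$, it depends on $w$ only through $\delta V$, where
$$V(z,w)=w^2\chi(z)-\tfrac12w^2\chi(10-z)+\Lambda\phi(z)\psi(w).$$
This is even in $w$. Hence repeated reflection in the sides of $Q$ extends $f$ to a smooth function on $\R^4$, and the same holds for $M$ on $\R^2$. The normal derivative of $f$ vanishes on the sides of $Q$, and $\|\nabla_u^2f\|\le C\delta$. So for $\alpha\le\frac54$ and small $\delta$,
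\begin{equation}\label{eq:factor}
\text{each step multiplies } z,\ 10-z,\ w,\ 10-w \text{ by factors in } [\tfrac12,2], \text{ and moves } u \text{ by less than } \tfrac1{10}.
\end{equation}
In particular $Q$, its interior and each side are forward invariant. By symmetry we only consider $u\in Q$.

\begin{lemma}\label{lem:hess}
For each $\Lambda$ and all small $\delta$, we have $L=L_+=2$, and $A_\alpha=\emptyset$ for $\alpha\in[\frac34,\frac54]$.
\end{lemma}

\begin{proof}
The Hessian of $r^2-P(r)$ has eigenvalues $0$, $0$, $2-P'/r$ and $2-P''$. So $\nabla^2f$ has two eigenvalues of size $O(\delta)$ and two that are at least $\frac32$. This proves the claim about $A_\alpha$. At $(5,0,0)$ we have $\nabla_y^2f=2I$, so it remains to show that $\nabla^2f\preceq2I$.

For $r\ge4$ the eigenvalues are at most $2-P'(4)/4+C\delta<2$. For $r\le4$, put $e=P'(r)/r+2\delta M$. Then $2I-\nabla_y^2f\succeq eI$ and $2I-\nabla_u^2f\succeq I$. Since $M\ge0$ has a bounded Hessian on $\R^2$, we have $|\nabla M|^2\le CM$. Also $M=m_*$ on the support of $b^\sharp$. Therefore
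$$\|\nabla_u\nabla_yf\|^2\le\big(2\delta r|\nabla M|+\delta|\nabla K|P'+\delta^3\|Db^\sharp\|\big)^2\le C\delta^2(M+P'/r)\le e .$$
On a vector $(v_1,v_2)\in\R^2\times\R^2$, the quadratic form of $2I-\nabla^2f$ is thus at least $(|v_1|-\sqrt e\,|v_2|)^2$.
\end{proof}

The term $\Lambda H$ drives the orbit toward the boundary of $Q$. We measure this with
$$\Pi(u)=\sin(\pi z/10)\sin(\pi w/10),\qquad \mathcal D F:=\langle\nabla\log\Pi,\nabla_uF\rangle .$$

\begin{lemma}\label{lem:pi}
There is a $\Lambda$, independent of $\delta$, such that $\mathcal DG\ge\frac12(1-\Pi)$ for all $y$ and all $u$ in the interior of $Q$. If $\delta$ is small, $\alpha\le\frac54$ and $0<\Pi(u_0)<1$, then $\Pi(u_n)$ decreases to $0$ exponentially.
\end{lemma}

\begin{proof}
Since $\phi'(t)\cot(\pi t/10)\ge0$, we have
$$\mathcal DH\ge\frac{\pi^2}{50}\big[\phi(z)\cos^2(\pi w/10)+\phi(w)\cos^2(\pi z/10)\big].$$
Let $G_0=G-\Lambda H$. Its normal derivative vanishes on the sides of $Q$, so $|\mathcal DG_0|$ is bounded independently of $\Lambda$ and $\delta$. We consider three regions.

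On $[0,1]^2$, $G_0$ is $w^2-z^2/2$ plus a function of $y$. As $\frac34\le t\cot t\le1$ on $(0,\pi/10]$, we get $\mathcal DG\ge\mathcal DG_0\ge\frac12$. The same holds at the other corners. On $[2,8]^2$, $\mathcal DG_0=0$ and the bracket is at least $1-\Pi^2\ge1-\Pi$. On the closure of the rest of $Q$, the bracket is positive and hence bounded away from zero. A large $\Lambda$ now gives the inequality.

Since $\log\Pi$ is concave,
\begin{equation}\label{eq:concave}
\log\Pi(u_{n+1})\le\log\Pi(u_n)-\alpha\,\mathcal Df(x_n).
\end{equation}
The decay follows because $\mathcal Df=\delta\,\mathcal DG$.
\end{proof}

\subsection{Crossing One Side of the Square}

Fix this $\Lambda$. In this subsection,
$$1<\alpha\le1+\delta^2,\qquad s:=\alpha\delta,\qquad \theta:=(\alpha-1)/s\in(0,\delta],$$
and $\delta$ is small, in particular $\delta\le m_0/2$. For $r\le4$, the update of $y$ is
\begin{equation}\label{eq:y}
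y\mapsto-R(u,r)\frac yr+\alpha\delta^3b^\sharp(u),\qquad R(u,r)=\big(1+2s(\theta-M)\big)r-\alpha(1+\delta K)P'(r),
\end{equation}
where the first term is $0$ if $y=0$. The function $R$ is strictly increasing in $r$ and $R(u,0)=0$. Wherever $M\ge m_0$, we have $R\le(1-sm_0)r$.

If $r_n\le3$, then $r_{n+1}\le3+C\delta^2-P'(3)<3$. If $r_n\ge3$, then \eqref{eq:f} gives $r_{n+1}\le(1+2\delta^2)r_n-P'(r_n)+C\delta\le(1-P'(3)/6)r_n$. Hence every orbit enters and remains in the compact convex set
$$\Omega=Q\times\{r\le3\}.$$
On the part of $\Omega$ where $w\le\frac12$, we have $M=m(z)$, $K=k(z)$ and $b^\sharp=b(z)$, and the update of $z$ is
\begin{equation}\label{eq:z}
z\mapsto z+s\big[-p'(z)+m'(z)r^2+k'(z)P(r)+\delta^2\langle b'(z),y\rangle-\partial_zV\big].
\end{equation}
Here $\partial_zV=O(w^2)$, and $\partial_zV=0$ for $2\le z\le8$.

The minimizer and the hill lie over the rectangle $W=[4,\bar z]\times[0,\frac12]$. Define $z_\theta\in(5,\bar z)$ by $m(z_\theta)=\theta$, and let $r_\theta=\sqrt{h(z_\theta)}$.

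\begin{lemma}\label{lem:pump}
Let $x_0\in\Omega$ with $u_0\in W$ and $y_0\ne0$.
\begin{itemize}
\item[(a)] If $z_0\le5$, then the orbit leaves $W$, and it does so with $z>\bar z$ and $w\le w_0$.
\item[(b)] If $z_0>5$, then the same holds unless $(z_0,r_0)=(z_\theta,r_\theta)$ or the orbit converges to the strict saddle $(\bar z,0,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Over $W$, the last two terms in \eqref{eq:z} and the last term in \eqref{eq:y} vanish. Thus $(z,r)$ evolves independently of the other variables and $r$ stays positive. Meanwhile $w\mapsto w-s\Lambda\psi'(w)$ contracts $w$ toward $0$.

First we show that if $z_j\in(5,\bar z]$ and $r_j\ge2$ for some $j$, then the orbit passes $\bar z$. Put $\hat r_n=\min\{r_n,2\}$. If $z_n\in(5,\bar z]$ and $\hat r_n\ge\frac32$, then
$$z_{n+1}-z_n\ge sm'(z_n)\big(r_n^2-h(z_n)\big)\ge sm'(z_n).$$
By the monotonicity of $R$ and \eqref{eq:ramp}, we also have
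$$\hat r_{n+1}\ge\big(1-2sm(z_n)\big)\hat r_n\ge\hat r_n-\tfrac14sm'(z_n).$$
So $\hat r_n+z_n/4$ does not decrease. By induction, $\hat r_n\ge2-\frac1{16}$ for as long as $z_n\le\bar z$, and each of these steps increases $z$ by at least $sm'(z_j)>0$. This proves the claim.

Next we prove (a). For $z\in[4,5]$, the bracket in \eqref{eq:z} is at least $(9m'-p')+k'P(r)$. Both terms are non-negative, and the first is positive for $z<5$. Suppose that $z_n\le5$ for all $n$. Then $z_n$ increases to $5$ and $P(r_n)\to0$. Hence $P'(r_n)/r_n\to0$ and $r_{n+1}/r_n\to1+2s\theta>1$, contradicting $r_n\le3$. So $z_j\le5<z_{j+1}$ for some $j$. By \eqref{eq:factor}, $z_j>\frac92$, so $m(z_j)=m'(z_j)=0$. The map $z\mapsto z-sp'(z)$ is increasing and fixes $5$, so the crossing requires $P(r_j)>0$. Thus $r_j>2$ and $r_{j+1}\ge R(u_j,2)>2$. The claim now applies.

Finally, suppose in (b) that the orbit never passes $\bar z$. By (a) and the claim, $5<z_n\le\bar z$ and $r_n<2$ for all $n$. The iteration is then
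\begin{equation}\label{eq:lv}
(z,r)\mapsto\big(z+sm'(z)(r^2-h(z)),\ r+2s(\theta-m(z))r\big).
\end{equation}
This is an Euler scheme of predator--prey type, and we use the familiar fact that Euler steps increase a convex energy (compare \cite{bp}). On $(5,\bar z]\times(0,\infty)$, let
$$E(z,r)=\int_{z_\theta}^z\frac{2(m(t)-\theta)}{m'(t)}\,dt+\frac{r^2}2-r_\theta^2\log r .$$
By \eqref{eq:ramp}, $E$ is convex, and its only minimizer is $(z_\theta,r_\theta)$. Convexity gives
$$E(z_{n+1},r_{n+1})-E(z_n,r_n)\ge2s\big(m(z_n)-\theta\big)\big(h(z_\theta)-h(z_n)\big).$$
The right side is positive unless $z_n=z_\theta$, in which case it is zero.

Suppose that $(z_n,r_n)$ has an accumulation point with $z>5$ and $r>0$. Then $E(z_n,r_n)$ converges, so every such point has $z=z_\theta$. Its image under \eqref{eq:lv} is another such point, because $sm'(z)<z-5$. This forces $r=r_\theta$. The non-decreasing sequence $E(z_n,r_n)$ therefore converges to $\min E$, and so $(z_0,r_0)=(z_\theta,r_\theta)$.

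Otherwise every accumulation point has $z=5$ or $r=0$. The set of accumulation points is bounded and forward invariant under \eqref{eq:lv}, which sends $(5,r)$ to $(5,(1+2s\theta)r)$. Hence $r_n\to0$. Suppose that, for some $\varepsilon>0$, we have $z_n\le\bar z-\varepsilon$ for infinitely many $n$. Since $r_n^2<h(\bar z-\varepsilon)$ for large $n$, the sequence $z_n$ is eventually decreasing, and its limit must be $5$. But then $r_n$ is eventually increasing, a contradiction. So $x_n\to(\bar z,0,0)$, which is a strict saddle because $p''(\bar z)<0$.
\end{proof}

We can now follow the whole unstable curve of a corner. Let $I_0=\{\frac12\le z\le1,\ w=0,\ y=0\}$.

\begin{lemma}\label{lem:connect}
Every orbit starting in $I_0$ converges to $(10,0,0)$, and $z_n<10$ for all $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, $w_n=0$ and $z_n<10$ throughout. Put $t_n=(z_n-3)/\delta$. Initially $y_n=0$ and $z_{n+1}=z_n-sp'(z_n)$, so there is a first index $j$ with $t_j>-1$. It satisfies $y_j=0$ and $t_j\le-1+\alpha<1$. For $\frac52\le z_n\le\frac72$ and $r_n\le2$, equations \eqref{eq:y} and \eqref{eq:z} read
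$$t_{n+1}=t_n+\alpha+\alpha\delta\langle\beta'(t_n),y_n\rangle,\qquad y_{n+1}=-qy_n+\alpha\delta^3\beta(t_n),$$
where $q=1+2s(\theta-m_*)\in(0,1)$. Hence $y_{j+l}=O(\delta^3)$ and $t_{j+l}=t_j+l+O(\delta^2)$ for $l\le3$. In particular $t_{j+3}>1$, and
$$y_{j+3}=\alpha\delta^3\sum_{l=0}^2(-q)^{2-l}\beta(t_{j+l})=\alpha\delta^3e^{i\pi t_j}\sum_{l=0}^2q^{2-l}\beta_0(t_{j+l})\,e^{i\pi(t_{j+l}-t_j-l)} .$$
Each term of the last sum has non-negative real part, and the first term is positive. Thus $y_{j+3}\neq0$.

From then until $z_n\ge4$, we have $0<r_n\le r_{j+3}=O(\delta^3)$, and by \eqref{eq:z} each step increases $z$ by at least a fixed positive amount. So the orbit enters $W$ with $z\le5$ and $y\ne0$. By Lemma~\ref{lem:pump}(a), it passes $\bar z$. After that, $z_{n+1}\ge z_n-sp'(z_n)$ and $r_{n+1}\le(1-sm_0)r_n$, so $z_n\to10$ and $r_n\to0$.
\end{proof}

\subsection{Trapping by the Cycle of Saddles}

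Call $B=[0,\frac12]^2\times\{r\le3\}$ and its three rotations the \textit{corner boxes}. On $B$,
\begin{equation}\label{eq:corner}
f=\delta\big(w^2-\tfrac12z^2\big)+(1-\delta m_*)r^2-(1+\delta)P(r).
\end{equation}
For $1<\alpha\le1+\delta^2$, a step from $B$ multiplies $z$ by $1+s$ and $w$ by $1-2s$. It acts on $y$ by a contraction that fixes $0$ and has Lipschitz constant $q=1+2s(\theta-m_*)<1$. The next lemma allows perturbations of $f$, which we need for Corollary~\ref{cor:poly}.

\begin{lemma}\label{lem:trap}
Fix $\alpha_0\in(1,1+\delta^2]$. There are $\eta,\eta_1,\eta_2>0$ with the following property. Suppose that $\tilde f\in C^2(\R^4)$ has zero normal derivative on the faces of $\Omega$ over the four sides of $Q$, and that
$$\|\tilde f-f\|_{C^2(\Omega)}+|\alpha-\alpha_0|\le\eta .$$
Then $\Omega$ is forward invariant for $\tilde g=\mathrm{id}-\alpha\nabla\tilde f$. Each corner box contains exactly one critical point of $\tilde f$, which is a non-degenerate strict saddle. Every orbit of $\tilde g$ that starts in
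$$U=\{\tfrac12\le z\le1,\ 0<w\le\tfrac12,\ r<\eta_1,\ \Pi<\eta_2\},$$
or in a rotation of $U$, dwells at these four saddles.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\delta$ and $\alpha_0$, but not on $\eta,\eta_1,\eta_2$. The hypotheses are invariant under $\rho$, so each estimate holds at all four corners.

We begin with the estimates that persist for small $\eta$. By the boundary condition, $|\partial_z(\tilde f-f)|\le C\eta\min\{z,10-z\}$, and similarly for $w$. Together with $g(\Omega)\subset\{r<3\}$, this shows that $\Omega$ and its subset $\{\Pi>0\}$ are forward invariant. It also gives $|\mathcal D(\tilde f-f)|\le C\eta$. By Lemma~\ref{lem:pi} and \eqref{eq:concave},
\begin{equation}\label{eq:decay}
\Pi(u_{n+1})\le e^{-\delta/8}\,\Pi(u_n)\qquad\text{whenever }0<\Pi(u_n)\le\tfrac12 .
\end{equation}
On $B$, the $y$-component of $\tilde g$ is Lipschitz in $y$ with a constant $\tilde q<1$, and Lipschitz in $u$ with constant $C\eta$. The disc $\{u=0,\ r\le3\}$ is invariant, so it contains a unique fixed point $x^*=(0,y^*)$, and $|y^*|\le C\eta$. For $x_n\in B$, \eqref{eq:corner} gives
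\begin{equation}\label{eq:box}
\begin{gathered}
(1+\tfrac\delta2)z_n\le z_{n+1}\le(1+2\delta)z_n,\qquad w_{n+1}\le(1-\delta)w_n,\\
|y_{n+1}-y^*|\le\tilde q\,|y_n-y^*|+C\eta|u_n| .
\end{gathered}
\end{equation}
So $x^*$ is the only critical point in $B$. It is a non-degenerate strict saddle by \eqref{eq:corner}.

Next consider the passage along a side, first for $f$ and $\alpha_0$. The set $\{z>\frac{19}2,\ w=0\}$ is forward invariant and relatively open in the invariant face $\{w=0\}$ of $\Omega$. By Lemma~\ref{lem:connect} and compactness, there is a $T$ such that $g^T(I_0)$ is a compact subset of $\{\frac{19}2<z<10,\ w=0\}$. No iterate of $I_0$ contains a critical point, since critical points are fixed. As $\eta_1,\eta_2\to0$, the set $U$ shrinks to $I_0$. By continuity, there is a $c>0$ such that, for all small $\eta,\eta_1,\eta_2$,
\begin{equation}\label{eq:transit}
\tilde g^T(U)\subset\rho B\cap\{10-z\ge c\},\qquad |\nabla\tilde f|\ge c\ \text{ on }\tilde g^j(U)\text{ for }0\le j\le T.
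\end{equation}

Now follow an orbit from $U$ for $T$ steps, and rotate the coordinates so that it lies in $B$. It has $w\ge c$, and therefore $0<z\le C\Pi$. By \eqref{eq:box}, it leaves $B$ after a finite number $\ell$ of further steps, where
\begin{equation}\label{eq:stay}
\ell\ge c'\log(1/\Pi)-C
\end{equation}
for some $c'>0$, with $\Pi$ evaluated at the start of this visit. On leaving, it has $\frac12<z\le1$, $0<w\le\frac12$, $\Pi<\eta_2$ and $r\le6\tilde q^{\,\ell}+C\eta$. Fix $\eta_1$, and then take $\eta_2$ and $\eta$ so small that the last bound is less than $\eta_1$. The orbit is then in the rotated copy of $U$, and the argument repeats indefinitely.

Finally we count. Let $t_1<t_2<\cdots$ be the times at which these visits end. By \eqref{eq:decay} and \eqref{eq:stay}, $t_{j+1}-t_j\ge c'\delta t_j/8-C$. So $t_j$ grows at least geometrically, and only $O(\log N)$ visits begin before time $N$. During a visit from time $a$ to time $a'$, \eqref{eq:box} gives
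$$|x_n-x^*|\le C\big(\lambda^{n-a}+\lambda^{a'-n}\big)$$
for a fixed $\lambda<1$. The number of iterates in a visit that are farther than $\varepsilon$ from $x^*$ is thus bounded in terms of $\varepsilon$. Consecutive visits are $T$ steps apart, which proves Definition~\ref{def:dwell}(i). Condition (ii) follows from \eqref{eq:transit} and the uniqueness of the critical point in each compact box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ from \eqref{eq:f} with $\delta$ small, and let $\epsilon_0=2\delta^2$. Lemma~\ref{lem:hess} gives the statements about $L$ and $A_\alpha$.

First we find the critical points. By Lemma~\ref{lem:pi}, they lie over the center or the boundary of $Q$. The function $f$ is strongly convex in $y$, and $\nabla_yf(u,0)=-\delta^3b^\sharp(u)$. So a critical point has $y=O(\delta^3)$, and it has $y=0$ if $b^\sharp(u)=0$. On the side $w=0$, equation \eqref{eq:z} then excludes $|z-3|\le\delta$ and leaves only $z\in\{0,5,\bar z,10\}$ with $y=0$. The corners and $(\bar z,0,0)$ are strict saddles. So is $(5,5,0)$, where $\nabla_u^2f=\delta\Lambda\psi''(5)I$. Since $f$ is periodic in $u$ and coercive in $y$, it attains its minimum. The remaining critical points, namely $(5,0,0)$ and its symmetric copies, are therefore the global minimizers.

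In case (a), $f$ decreases by at least $\alpha(1-\alpha)|\nabla f(x_n)|^2$ at each step. The orbit is bounded, its steps tend to zero, and its accumulation points are critical. As these are isolated, the orbit converges. By Theorem~\ref{thm:avoid}, the limit is almost surely a global minimizer.

In case (b), $g$ is a local diffeomorphism, so preimages of null sets are null. Using Theorem~\ref{thm:avoid} again, almost every orbit satisfies $0<\Pi(u_0)<1$, has $r_n\notin\{0,r_\theta\}$ for all $n$, and does not converge to a strict saddle. Fix such an orbit. It eventually lies in $\Omega$, and $\Pi(u_n)\to0$.

Suppose that it eventually avoids the corner boxes. By \eqref{eq:factor}, it then stays near one side, say $\frac12<z_n<\frac{19}2$ with $w_n\to0$. It cannot have $z_n>\bar z$ for a large $n$, because \eqref{eq:z} would carry it past $\frac{19}2$. By Lemma~\ref{lem:pump}, it then cannot have $u_n\in W$ for a large $n$ either. So eventually $z_n<4$. There $r_{n+1}\le(1-sm_0)r_n+C\delta^3$, which gives $\limsup r_n\le C\delta^2$. The bracket in \eqref{eq:z} is then eventually at least $\frac12\min_{[1/2,4]}|p'|>0$, contradicting $z_n<4$.

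The orbit also cannot remain in a corner box, since $z>0$ is multiplied by $1+s$ in $B$. So it enters corner boxes from outside infinitely often. Consider a late entry, say into $B$. If the previous point had $w\le\frac12$, it would have $z\in(\frac12,1)$ and $w\le C\Pi$. By \eqref{eq:z}, $z$ would then increase and the orbit would not enter $B$. So the previous point has $w>\frac12$, and the entry point has $w\ge\frac14$ and $z\le C\Pi$. The lengths of the visits therefore tend to infinity, and the values of $r$ on leaving tend to zero. Hence the orbit reaches a rotation of the set $U$ of Lemma~\ref{lem:trap}, taken with $\tilde f=f$ and $\alpha_0=\alpha$. The finitely many earlier iterates are not critical, so the whole orbit dwells at the four corners.

By \eqref{eq:corner}, the Hessian at a corner has eigenvalues $-\delta$, $2\delta$ and $2-2\delta m_*$ (twice). Since $\alpha(2-2\delta m_*)=1+q<2$, the proof is complete.
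\end{proof}

\subsection{Random Step-sizes, Polynomials, and the Optimal Rate}\label{sec:further}

Drawing $\alpha$ from a density makes almost sure convergence to a strict saddle impossible for every $C^2$ objective \cite[Theorem 7]{mb}. For our objective, it produces convergence in probability to the set of strict saddles.

\begin{corollary}\label{cor:random}
Let $f$ be the objective \eqref{eq:f}, and let $S=(10\mathbb Z)^2\times\{0\}$ be its set of corner saddles. If $(x_0,\alpha)$ has any joint density on $\R^4\times(2/L,(2+\epsilon_0)/L)$, then $\dist(x_n,S)\to0$ in probability. In particular, $f(x_n)\to0>\min f$ in probability.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$, and call $n$ \textit{bad} if $\dist(x_n,S)>\varepsilon$. Consider a pair $(x_0,\alpha)$ for which the proof of Theorem~\ref{thm:main}(b) applies. Let $t_j$ be the $j$th time at which the orbit leaves a corner box. Late visits are long, so up to a shift of the index these are eventually the times in the proof of Lemma~\ref{lem:trap}. That proof shows that each bad $n$ is within $O(1)$ of some $t_j$.

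Let $\ell_j=t_j-t_{j-1}-T$. For large $j$, the visit ending at $t_j$ starts with $w\in[c,\frac12]$ and multiplies $w$ by $(1-2s)^{\ell_j}$. By \eqref{eq:factor}, the next $T$ steps change $w$ by a factor in $[2^{-T},2^T]$. This coordinate is the expanding coordinate of the next box, where it grows by the factor $1+s$ until it exceeds $\frac12$. Therefore
$$\ell_{j+1}=\gamma\ell_j+O(1),\qquad \gamma=\gamma(\alpha):=\frac{-\log(1-2\alpha\delta)}{\log(1+\alpha\delta)}>2 .$$
Since $\ell_j\to\infty$, the ratio $\ell_j/\gamma^j$ has a finite positive limit. Hence $t_j/\gamma^j\to\Theta$ for a measurable function $\Theta(x_0,\alpha)\in(0,\infty)$. Put
$$\xi_n=\frac{\log n-\log\Theta}{\log\gamma}.$$
Almost surely, $\dist(\xi_n,\mathbb Z)\to0$ along the bad $n$. By dominated convergence, for each $\tau\in(0,\frac12)$,
$$\limsup_n\mathbb P(n\text{ is bad})\le\limsup_n\mathbb P\big(\dist(\xi_n,\mathbb Z)\le\tau\big).$$

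For an integer $l\ne0$, integrating out $x_0$ gives
$$\mathbb E\,e^{2\pi il\xi_n}=\int e^{2\pi il\log n/\log\gamma(\alpha)}\,\Phi_l(\alpha)\,d\alpha,$$
where $\Phi_l\in L^1$ does not depend on $n$. We have $\gamma'>0$, because $-\log(1-2s)/s$ has positive derivative and $\log(1+s)/s$ has negative derivative. After changing variables to $1/\log\gamma$, the Riemann--Lebesgue lemma shows that the integral tends to $0$. So $\xi_n \bmod 1$ converges in law to the uniform distribution, and $\limsup_n\mathbb P(n\text{ is bad})\le2\tau$. Now let $\tau\to0$.
\end{proof}

The flat functions in \eqref{eq:f} let one objective serve for all step-sizes down to $2/L$. They are not needed for the trapping itself.

\begin{corollary}\label{cor:poly}
Let $\epsilon>0$ and $\Omega'=[-10,20]^2\times\{r\le3\}$. There exist a polynomial $\tilde f$ on $\R^4$, a non-empty open interval of step-sizes and a non-empty open subset of $\Omega'$ with the following properties. For each $\alpha$ in the interval, the convex set $\Omega'$ is forward invariant and disjoint from the degenerate set, and $\alpha\sup_{\Omega'}\|\nabla^2\tilde f\|_2<2+\epsilon$. Every orbit from the open subset dwells at four non-degenerate strict saddles in the interior of $\Omega'$.
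\end{corollary}

\begin{proof}
For $j,l\in\{-1,0,1,2\}$, choose polynomials $q_j$ with $q_j'(10l)=1$ if $j=l$ and $q_j'(10l)=0$ otherwise. Define
$$\mathcal P_zF=F-\sum_jq_j(z)\,\partial_zF|_{z=10j},$$
and define $\mathcal P_w$ in the same way. These operators commute, preserve polynomials and fix $f$. Their product is bounded from $C^4(\Omega')$ to $C^2(\Omega')$. If $F$ is a polynomial close to $f$ in $C^4(\Omega')$, then $\tilde f=\mathcal P_z\mathcal P_wF$ is close to $f$ in $C^2(\Omega')$. Its normal derivative vanishes on the hyperplanes $z=10j$ and $w=10j$ for these four values of $j$.

Choose $\alpha_0\in(1,1+\delta^2]$ with $2\alpha_0<2+\epsilon$. Apply Lemma~\ref{lem:trap} to each of the nine reflected copies of $\Omega$ that make up $\Omega'$, and take the interior of $U$ as the open set. The claims about the Hessian follow from Lemma~\ref{lem:hess} by continuity.
\end{proof}

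Lastly, when the degenerate set is empty, the count in Definition~\ref{def:dwell}(i) cannot be improved for any objective or step-size.

\begin{proposition}\label{prop:log}
Let $f\in C^2(\R^d)$, let $\alpha>0$ satisfy $A_\alpha=\emptyset$, and let $S$ be a finite set of strict saddles. There is an $\varepsilon>0$ such that, for almost every $x_0$ whose orbit is bounded,
$$\liminf_{N\to\infty}\frac{\#\{n\le N\mid \dist(x_n,S)>\varepsilon\}}{\log N}>0 .$$
\end{proposition}

\begin{proof}
For $x^*\in S$, split $\R^d=E^u\oplus E^{cs}$ according to whether the eigenvalues of the symmetric matrix $Dg(x^*)$ have modulus greater than one or not. Then $E^u\ne\{0\}$. On the $\varepsilon$-ball around $x^*$, the map $g-Dg(x^*)$ has a Lipschitz constant that tends to $0$ with $\varepsilon$. So for small $\varepsilon$ there is a $\lambda>1$ with the following property. If two points of the ball differ by $(a,b)\in E^u\oplus E^{cs}$ with $|a|\ge|b|$, then their images differ by $(a',b')$ with $|a'|\ge|b'|$ and $|a'|\ge\lambda|a|$. Hence the set of points that stay in the ball for $j$ steps meets each translate of $E^u$ in a set of diameter at most $2\varepsilon\lambda^{-j}$.

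Take the same $\varepsilon$ and $\lambda$ for all of $S$, with $\varepsilon$ so small that no step leads from one ball to another. By Fubini's theorem, the set $Z_j$ of points that stay within $\varepsilon$ of $S$ for $j$ steps has measure at most $C\lambda^{-j}$.

Let $\mathcal K$ be a closed ball. Since $g$ is a local diffeomorphism, a finite cover of $\mathcal K$ gives a constant $C_1$ with $|\mathcal K\cap g^{-1}(Z)|\le C_1|Z|$ for all Borel sets $Z$. So the initial points whose orbits stay in $\mathcal K$ and satisfy $x_n\in Z_{Dn}$ have measure at most $CC_1^n\lambda^{-Dn}$. For a large integer $D$, this is summable in $n$. By the Borel--Cantelli lemma, almost every orbit in $\mathcal K$ has an iterate farther than $\varepsilon$ from $S$ in each window $[n,(D+1)n]$ with $n$ large. Exhausting $\R^d$ by countably many balls completes the proof.
\end{proof}

\section{Discussion}

The restriction $\alpha<2/L$ in \cite{sm} was motivated by convex problems, and it is not needed to rule out convergence to strict saddles. Theorems~\ref{thm:below} and~\ref{thm:main} show that $2/L$ is nevertheless the exact limit for keeping the iterates away from non-degenerate strict saddles. Immediately beyond it, gradient descent can have probability zero of converging to a strict saddle and probability one of dwelling at strict saddles. For large steps, an avoidance theorem therefore needs a separate proof of convergence before it says anything about the point that is returned.\\

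\textbf{Extensions and Applications}: Theorem~\ref{thm:main} extends to every dimension $d>4$ by adding $\frac\delta2|v|^2$ in the extra variables $v$, which decay geometrically. For analytic objectives and $\alpha L_+<2$, any orbit with an accumulation point converges \cite{ama}, so in that case Theorem~\ref{thm:below} also covers degenerate strict saddles. Since the cycle must raise the objective, it can be detected by monitoring $f$ along with the gradient norm.\\

\textbf{Limitations}: The examples are constructed for the purpose, and we do not claim that a particular learning model behaves this way. Lemma~\ref{lem:trap} gives robustness under changes of the step-size and under perturbations that keep the four faces invariant, but not under arbitrary perturbations or noise. Convergence in probability of the last iterate is proved only when the step-size is random. Example~\ref{ex:one} shows that in dimension one the threshold for $\alpha L$ is at least $1+\sqrt2$. We do not know whether Theorem~\ref{thm:main} has an analogue in dimensions two and three.

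\end{document}
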